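\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eq}{\mathrm{e}}
\newcommand{\eif}{\mathrm{eff}}
\newcommand{\mr}{\mathrm{mr}}
\newcommand{\cf}{\mathrm{cf}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calV}{\mathcal{V}}
\allowdisplaybreaks

\title{\bf A short proof of identification and multiple robustness with instrumental variables from an auxiliary population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instrumental variable observed in one population can correct for unmeasured confounding in another. Li, Liu, Ding, and Geng showed that, under equi-confounding, the average treatment effect in the target population is identified and has a locally efficient estimator that is valid in the union of six models. We give a short, self-contained proof of this result. One conditional mean equation yields identification. We then write the two correction terms of the estimator as a single product of residuals. Expanding that product gives the exact bias, from which the efficient influence function, the robustness in all six models, and local efficiency follow.
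\end{abstract}

\section{Introduction}\label{sec:intro}

A study with unmeasured confounding often has no usable instrumental variable (IV), although a related study of another population does. \citet{li2024} showed how to borrow that IV when the two populations share the same confounding bias but may have different conditional average treatment effects (CATEs). Their main result is an identification formula (their Theorem~1), together with its efficient influence function (EIF) and a multiply robust (MR) estimator (their Theorems~2 and~3). The estimator involves ten nuisance functions, and its six robustness properties are not apparent from its formula.

Several earlier papers are closely related. \citet{wang2018} developed MR estimation for the conditional Wald ratio in a single population. \citet{sun2022} treated an invalid IV through a covariance restriction of the kind used here, and their three working models correspond to the sets $\calB_1,\calB_2,\calB_3$ below. \citet{ghassami2022} used an equi-confounding assumption to combine experimental and observational data. \citet{shuai2026} used auxiliary IVs under a structural equation model.

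Our tools come from another line of work. Subtracting the treatment effect from the outcome is the basic device of structural mean models \citep{robins1994}. Expanding a product of two residuals is familiar from the partially linear model \citep{chernozhukov2018}, and \citet{rotnitzky2021} studied biases of product form in general. Reading an influence function off a second-order expansion is also standard \citep{kennedy2022}; see \citet{chen2026} for the related link between orthogonality and pathwise differentiability.

In this paper, we show that one change of variable brings the whole problem within reach of these tools. We subtract from the treatment residual a multiple of the IV residual, chosen so that the difference is \emph{uncorrelated with the treatment} in the auxiliary population. The IV correction and the equi-confounding correction then merge, and a single calculation covers both populations and every pattern of misspecification. The theorems and estimators are due to \citet{li2024}, whose theorem numbers we keep. Our contribution is the proof. It uses none of their lemmas and no earlier result on IVs.

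Section~\ref{sec:id} states the identification result. Section~\ref{sec:mr} gives the bias identity and its consequences, and Section~\ref{sec:disc} discusses what has been simplified. Complete proofs appear in the supplementary material that follows it.

\section{Notation, assumptions, and identification}\label{sec:id}

Let $R=0$ mark the target population and $R=1$ the auxiliary one. We observe $n$ independent copies of $O=(X,Y,V,R,RZ)$, where $X$ is a binary treatment, $Y$ an outcome, $V$ a covariate vector, and $Z$ a binary IV. The confounders $U$ are not observed. The potential outcomes $Y_0,Y_1$ are integrable, and $Y=Y_0+X(Y_1-Y_0)$. The CATEs and the parameter of interest are
\[
\beta_r(V)=E(Y_1-Y_0\mid V,R=r),\qquad \tau=E(Y_1-Y_0\mid R=0).
\]
We write $E_r$ and $\cov_r$ for the mean and covariance given $(V,R=r)$, and $f$ for a probability mass function. The argument $V$ is usually suppressed. Table~\ref{tab:notation} lists the remaining notation.

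\begin{table}[ht]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{lll}
\toprule
Notation & Definition & Description\\
\midrule
$\omega$, $q$ & $f(R=1\mid V)$, $f(R=0)$ & Source probabilities\\
$\mu_r$, $\sigma_r^2$ & $E_r(X)$, $\mu_r(1-\mu_r)$ & Treatment mean and variance\\
$\eta$ & $X-\mu_R$ & Centered treatment\\
$\pi$ & $E_1(Z)$ & IV probability\\
$\kappa$ & $(Z-\pi)/\{\pi(1-\pi)\}$ & Equals $(2Z-1)/f(Z\mid V,R=1)$\\
$\mu_0^X$, $\mu_0^Y$ & $E_1(X\mid Z=0)$, $E_1(Y\mid Z=0)$ & Auxiliary means at $Z=0$\\
$\delta^X$ & $E_1(X\mid Z=1)-\mu_0^X$ & Equals $E_1(\kappa X)$\\
$\delta^Y$ & $E_1(Y\mid Z=1)-\mu_0^Y$ & Equals $E_1(\kappa Y)$\\
$\phi_r$ & $E_r(Y-\beta_rX)$ & Mean of the adjusted outcome\\
$\rho$ & $\cov_0(X,Y-\beta_0X)$ & Confounding bias\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Preliminary assumptions}

All assumptions in Section~\ref{sec:id} are those of \citet{li2024}.

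\begin{assumption}[Latent ignorability and overlap]\label{a:lat}
For $x=0,1$: (i) $Y_x\indep X\mid V,U,R$; (ii) $f(X=x\mid V,U,R)>0$.
\end{assumption}

\begin{assumption}[Auxiliary IV]\label{a:iv}
Given $R=1$: (i) $Z\indep U\mid V$; (ii) $Z\indep Y\mid X,V,U$; (iii) $Z$ and $X$ are dependent given $V$.
\end{assumption}

\begin{assumption}[No additive interaction]\label{a:int}
$E(Y_1-Y_0\mid V,U,R)=\beta_R(V)$.
\end{assumption}

\begin{assumption}[Selection positivity]\label{a:pos}
$0<\omega(V)<1$.
\end{assumption}

As usual, Assumption~\ref{a:iv}(iii) refers to almost every stratum of $V$. Thus $0<\pi<1$ and $\delta^X\ne0$, so the Wald ratio $\delta^Y/\delta^X$ is defined.

\subsection{Identification under equi-confounding}

\begin{assumption}[Equi-confounding]\label{a:equi}
$\cov_0(X,Y_0)=\cov_1(X,Y_0)$.
\end{assumption}

\begin{theorem}\label{thm:id}
Under Assumptions~\ref{a:lat}--\ref{a:equi}, we have $\beta_1=\delta^Y/\delta^X$,
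\begin{equation}\label{eq:beta0}
\beta_0=E\bigg\{\frac{\beta_1\sigma_1^2}{\sigma_0^2}-\frac{(2R-1)\eta Y}{f(R\mid V)\sigma_0^2}\biggm| V\bigg\},
\end{equation}
and $\tau=\tau^\eq$, where
\begin{equation}\label{eq:tau}
\tau^\eq=E\bigg[\frac{(1-R)\beta_1\sigma_1^2}{q\sigma_0^2}-\bigg\{\frac{R}{f(R\mid V)}-1\bigg\}\frac{\eta Y}{q\sigma_0^2}\bigg].
\end{equation}
\end{theorem}

If the integrand in \eqref{eq:tau} is not integrable, the formula still holds with the expectation taken first given $V$. The proof shows that the CATEs solve the triangular linear system
\begin{equation}\label{eq:sys}
\cov_1(Z,Y-\beta_1X)=0,\qquad \cov_1(X,Y-\beta_1X)=\cov_0(X,Y-\beta_0X),
\end{equation}
whose solution is given by the formulas above. The causal assumptions play no further role.

\section{Multiply robust estimation}\label{sec:mr}

We now work in the nonparametric model. The law of $O$ is arbitrary, except that $E|Y|<\infty$, $\tau^\eq$ exists, $\omega,\pi,\mu_0\in(0,1)$, and $\delta^X\neq0$. Here $\beta_0$ and $\beta_1$ are \emph{defined} by \eqref{eq:sys}, so that $q\tau^\eq=E\{(1-R)\beta_0\}$. The nuisance functions are
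\[
\Delta=(\pi,\mu_0^X,\mu_0^Y,\delta^X,\beta_1,\omega,\mu_0,\beta_0,\phi_0,\rho).
\]
Because $Z$ is binary, the first equation in \eqref{eq:sys} says that $E_1(Y-\beta_1X\mid Z)$ is free of $Z$. Hence $\Delta$ determines
\begin{equation}\label{eq:derived}
\mu_1=\mu_0^X+\pi\delta^X,\qquad \phi_1=\mu_0^Y-\beta_1\mu_0^X.
\end{equation}

\subsection{An exact bias identity}

Let $\eps=Y-\beta_RX-\phi_R$. The estimating function of \citet{li2024} is
\[
\varphi_\eif(O;\Delta,q)=\frac{1-R}{q}\beta_0-\bigg\{\frac{R}{f(R\mid V)}-1\bigg\}\frac{\eta\eps-\rho}{q\sigma_0^2}
+\frac{1-\omega}{\omega}\,\frac{\sigma_1^2}{q\sigma_0^2}\,\frac{R\kappa\eps}{\delta^X}.
\]
Our change of variable is
\[
T=\eta-R\,\sigma_1^2\kappa/\delta^X.
\]
Since $R/f(R\mid V)=R/\omega$ and $R(1-\omega)/\omega=-R(1-R/\omega)$, the function $H=q\varphi_\eif$ becomes
\begin{equation}\label{eq:H}
H=(1-R)\beta_0+G/\sigma_0^2,\qquad G=(1-R/\omega)(T\eps-\rho).
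\end{equation}
Let $\bar\Delta$ be any working version of $\Delta$ for which the denominators are nonzero. A bar on another quantity means that it is computed from $\bar\Delta$, using \eqref{eq:derived} where needed.

\begin{lemma}\label{lem:bias}
For every $\bar\Delta$, we have $E\{\bar H-(1-R)\beta_0\mid V\}=E(B\mid V)/\bar\sigma_0^2$, where
\begin{equation}\label{eq:B}
B=\Big(1-\frac{\omega}{\bar\omega}\Big)(\rho-\bar\rho)
+(1-R)(\bar\sigma_0^2-\sigma_0^2)(\bar\beta_0-\beta_0)
+\Big(1-\frac{R}{\bar\omega}\Big)(\bar T-T)(\bar\eps-\eps).
\end{equation}
\end{lemma}

Each term of $B$ is a product of two errors. To see when they vanish, put
\begin{gather*}
\calA_1=(\pi,\mu_0^X,\delta^X),\qquad \calA_2=(\mu_0^X,\mu_0^Y,\beta_1),\\
\calB_1=(\omega,\mu_0),\qquad \calB_2=(\omega,\beta_0,\phi_0),\qquad \calB_3=(\mu_0,\beta_0,\rho).
\end{gather*}
On $R=1$, $T$ involves only $\calA_1$ and $\eps$ only $\calA_2$. On $R=0$, $T$ involves only $\mu_0$ and $\eps$ only $(\beta_0,\phi_0)$. Every $\calB_j$ contains $\omega$ or $\rho$, and also contains $\mu_0$ or $(\beta_0,\phi_0)$. Therefore
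\begin{equation}\label{eq:zero}
B=0\quad\text{whenever $\bar\Delta$ agrees with $\Delta$ on some $\calA_i$ and some $\calB_j$.}
\end{equation}
The six pairs $(\calA_i,\calB_j)$ are exactly the six models of \citet{li2024}.

\subsection{MR estimation of $\tau^\eq$}

\begin{theorem}\label{thm:eif}
The EIF for $\tau^\eq$ in the nonparametric model is $\varphi_\eif(O;\Delta,q)-q^{-1}(1-R)\tau^\eq$, at every law where this function has finite variance.
\end{theorem}

We next recall the estimator of \citet{li2024}. Let $\bar\Delta=\Delta(\Theta)$ be parametric, with $\Theta=(\theta_1,\ldots,\theta_{10})$ and $\theta_j$ indexing the $j$th entry of $\Delta$. The first step fits $\pi,\mu_0^X,\mu_0^Y,\omega,\mu_0$ by maximum likelihood. We use only that each of these five scores has mean zero at the true parameter when its own model is correct. With user-chosen functions $D_j(V)$ of the dimension of $\theta_j$, the second step obtains $\theta_4$ and $\theta_5$ from
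\begin{equation}\label{eq:step2}
\Pn\{D_4R\bar\kappa(X-\bar\delta^XZ-\bar\mu_0^X)\}=0,\qquad \Pn(D_5R\bar\kappa\bar\eps)=0,
\end{equation}
where $\Pn$ is the sample mean. The third step obtains $(\theta_8,\theta_9,\theta_{10})$ from
\begin{gather}
\Pn(D_8\bar G)=0,\label{eq:step3a}\\
\Pn\{D_9(1-R)\bar\eps\}=0,\qquad
\Pn[D_{10}(1-R)\{(X-\bar\mu_0)(Y-\bar\beta_0X)-\bar\rho\}]=0.\label{eq:step3b}
\end{gather}
These are the original equations in our notation, up to the sign of \eqref{eq:step3a}. With the solution $\hat\Theta$ and $\hat q=\Pn(1-R)$, set $\hat\tau_\mr^\eq=\Pn\varphi_\eif\{O;\Delta(\hat\Theta),\hat q\}$.

The original theorem assumes standard regularity conditions without listing them. We take them to be the following.
\begin{itemize}
\item[(R1)] Each $\theta_j$ ranges over a compact set. The working models, the estimating functions, and $\bar H$ are continuously differentiable in $\Theta$. The last two and their derivatives have a square-integrable envelope.
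\item[(R2)] The population equations of each step have a unique root, given the roots of the earlier steps. The resulting $\Theta^*$ is interior and has a nonsingular Jacobian. The sample equations are solved with probability tending to one.
\item[(R3)] In the cases $\calB_2$ and $\calB_3$, the population equations \eqref{eq:step3b} have roots in $\theta_9$ and $\theta_{10}$ at $\theta_7^*$ and the true $\theta_8$.
\end{itemize}
Condition (R3) only gives a misspecified model for $\phi_0$ or $\rho$ a value to converge to. It is necessary for the consistency of $\hat\theta_8$ asserted in Lemma~4 of \citet{li2024}, because the limits of $\hat\theta_9$ and $\hat\theta_{10}$ are then such roots.

\begin{theorem}\label{thm:mr}
Under these regularity conditions, $\hat\tau^\eq_\mr$ is consistent for $\tau^\eq$ and asymptotically normal if the models for some $\calA_i$ and some $\calB_j$ are correct. If all ten models are correct, it attains the semiparametric efficiency bound.
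\end{theorem}

\subsection{Flexible MR estimation}

Lemma~\ref{lem:bias} also gives the cross-fitting result. Split each of the two samples at random into a fixed number $K$ of parts, equal up to rounding, and merge the $k$th parts into fold $k$. Let $\PP_{n_k}$ be the mean over that fold, and compute $\hat\Delta_{-k}$ and $\hat q_{-k}$ from the other folds. Define
\[
\hat\tau^\eq_\cf=\frac1K\sum_{k=1}^K\PP_{n_k}\varphi_\eif(O;\hat\Delta_{-k},\hat q_{-k}).
\]
Write $\|\cdot\|$ for the $L_2$ norm and $e(g_1,\ldots,g_l)=\sum_j\|\hat g_{j,-k}-g_j\|$.

\begin{theorem}\label{thm:cf}
Suppose that $E(Y^2)<\infty$ and that, for each $k$:
\begin{itemize}
\item[(i)] $\hat\Delta_{-k}(v)\to\Delta(v)$ in probability for every $v$;
\item[(ii)] $\Delta$ and $\hat\Delta_{-k}$ are uniformly bounded, and $\omega$, $\pi(1-\pi)$, $\sigma_0^2$, $|\delta^X|$ and their estimates exceed a constant $c>0$;
\item[(iii)] $e(\calA_1)e(\calA_2)+e(\mu_0)e(\beta_0,\phi_0)+e(\omega)e(\rho)=o_\PP(n^{-1/2})$.
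\end{itemize}
Then $\hat\tau_\cf^\eq$ is asymptotically normal and attains the semiparametric efficiency bound.
\end{theorem}

Conditions (i) and (iii) are those of \citet{li2024}. The moment condition and part of (ii) are additions, and some addition is unavoidable. For example, let $V$ be uniform on $(0,1)$ and $\omega=\mu_0=1/2$. Let every estimate be exact except $\hat\rho=\rho+n\,1(0<V<1/\log n)$. This error in $\hat\rho$ violates none of the originally printed conditions, yet it adds a term of order $(n/\log n)^{1/2}$ to the estimator. Theorems~\ref{thm:id}--\ref{thm:mr} do not use these additions.

\section{Discussion}\label{sec:disc}

\citet{li2024} reach Theorem~\ref{thm:id} from the Wald formula and a comparison of stratified least squares coefficients. Here one conditional mean supplies both equations of \eqref{eq:sys}. That saving is modest, and the idea of subtracting a shared covariance remains theirs. The larger saving is in estimation. We never compute the derivative of a nuisance function, and we never evaluate the bias model by model. The single expansion \eqref{eq:key} below yields the EIF, the unbiasedness of \eqref{eq:step3a}, the six robustness properties, local efficiency, and the rate condition. This comparison rests on their article and its account of the proofs; we have not seen their supplement.

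The identity also suggests an extension. The bias \eqref{eq:B} vanishes if some $\calA_i$ is correct, one of $\omega$ and $\rho$ is correct, and one of $\mu_0$ and $(\beta_0,\phi_0)$ is correct. This gives eight patterns rather than six. To exploit them, one could estimate $\rho$ by regressing $\bar T\bar\eps$ on $V$ in the auxiliary sample, which by \eqref{eq:key} needs no model for $\beta_0$.

\section*{Supplementary material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{S1\quad Proof of Theorem~\ref{thm:id}}

Let $W=Y-\beta_RX$. Since $W=Y_0+X(Y_1-Y_0-\beta_R)$, Assumptions~\ref{a:lat}(i) and~\ref{a:int} give
\begin{equation}\label{eq:W}
E(W\mid X,V,U,R)=E(Y_0\mid X,V,U,R)=E(Y_0\mid V,U,R).
\end{equation}
Hence $\cov_r(X,W)=\cov_r(X,Y_0)$, which is free of $r$ by Assumption~\ref{a:equi}. On $R=1$, Assumption~\ref{a:iv}(ii) lets us add $Z$ to the conditioning on the left of \eqref{eq:W}. The right side is independent of $Z$ given $(V,R=1)$ by Assumption~\ref{a:iv}(i), so $\cov_1(Z,W)=0$. This proves \eqref{eq:sys}.

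It remains to solve \eqref{eq:sys}, which involves only the observed law. Its two equations read
\[
\delta^Y=\beta_1\delta^X,\qquad \beta_0\sigma_0^2=\beta_1\sigma_1^2-\{E_1(\eta Y)-E_0(\eta Y)\}.
\]
The difference in braces equals $E\{(2R-1)\eta Y/f(R\mid V)\mid V\}$, which gives \eqref{eq:beta0}. Multiply \eqref{eq:beta0} by $(1-\omega)/q$ and take expectations. The left side becomes $E(\beta_0\mid R=0)=\tau$. The right side becomes \eqref{eq:tau}, because $E(1-R\mid V)=1-\omega$ and $(1-\omega)(2R-1)/f(R\mid V)=R/f(R\mid V)-1$. \qed

\subsection*{S2\quad Proof of Lemma~\ref{lem:bias}}

We have $E_r(\eps)=0$, so \eqref{eq:sys} says that $E_1(Z\eps)=0$ and $E_r(X\eps)=\rho$. Given $(V,R)$, the variable $\bar T-X$ is affine in $RZ$. Thus $E_r(\bar T\eps)=\rho$ for every $\bar\Delta$.

Next, $E_r(T)=0$, $E_0(TX)=\sigma_0^2$, and $E_1(TX)=\sigma_1^2-\sigma_1^2E_1(\kappa X)/\delta^X=0$. Given $(V,R)$, the variable $\bar\eps-\eps$ is affine in $X$ with slope $\beta_R-\bar\beta_R$. Taking means in
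\[
\bar T\bar\eps=\bar T\eps+T(\bar\eps-\eps)+(\bar T-T)(\bar\eps-\eps)
\]
therefore gives
\begin{equation}\label{eq:key}
E_r(\bar T\bar\eps)=\rho-(1-r)\sigma_0^2(\bar\beta_0-\beta_0)+E_r\{(\bar T-T)(\bar\eps-\eps)\}.
\end{equation}
By \eqref{eq:H},
\[
\bar\sigma_0^2\{\bar H-(1-R)\beta_0\}=(1-R)\bar\sigma_0^2(\bar\beta_0-\beta_0)+(1-R/\bar\omega)(\bar T\bar\eps-\bar\rho).
\]
Take the mean given $V$ and insert \eqref{eq:key}. The weight $1-R/\bar\omega$ equals $1$ on $R=0$ and has conditional mean $1-\omega/\bar\omega$, so the result is $E(B\mid V)$. \qed

\subsection*{S3\quad Proof of Theorem~\ref{thm:eif}}

Let $\calV_k$ be the set of covariate values at which $\omega,\pi,\mu_0\in[1/k,1-1/k]$, $|\delta^X|\ge1/k$, and $E(|Y|\mid V)\le k$. These sets increase to a set of probability one. Hence the bounded mean-zero functions $s(O)$ that vanish for $V$ outside some $\calV_k$ form a dense subspace of the mean-zero functions in $L_2(\PP)$. Fix such a score $s$, and let $d\PP_t=(1+ts)\,d\PP$.

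Outside $\calV_k$, the nuisance functions do not change with $t$. On $\calV_k$, they are rational functions, with denominators bounded away from zero, of finitely many bounded moments $E(g\mid V)$. Here $g$ is the indicator of a value of $(R,RZ,X)$, or such an indicator times $Y$. Under $\PP_t$, each moment becomes $E\{g(1+ts)\mid V\}/E(1+ts\mid V)$. Thus $\Delta_t-\Delta=O(t)$ uniformly.

Apply Lemma~\ref{lem:bias} with $\PP_t$ as the true law and $\Delta$ as the working version. Each product in \eqref{eq:B} is $O(t^2)$ on $\calV_k$ and zero elsewhere, so $\int H\,d\PP_t=q_t\tau_t^\eq+O(t^2)$. In particular $E(H)=q\tau^\eq$, and
\[
q_t(\tau^\eq_t-\tau^\eq)=\int\{H-(1-R)\tau^\eq\}\,d\PP_t+O(t^2)=t\,E[\{H-(1-R)\tau^\eq\}s]+O(t^2).
\]
Since $q_t\to q$, the mean-zero function $\{H-(1-R)\tau^\eq\}/q$ is a gradient of $\tau^\eq$ along these paths. Their scores are dense, so it is the only gradient and hence the EIF. \qed

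\subsection*{S4\quad Proof of Theorem~\ref{thm:mr}}

We use the textbook theorem on estimating equations \citep[Theorems~5.9 and~5.21]{vdv1998}. If $m(O;\Theta)$ stacks the estimating functions and $J$ is the Jacobian of its mean at $\Theta^*$, then (R1) and (R2) imply
\begin{equation}\label{eq:Z}
\hat\Theta-\Theta^*=-J^{-1}\Pn m(O;\Theta^*)+o_\PP(n^{-1/2}).
\end{equation}

We first show that $\Delta(\Theta^*)$ agrees with $\Delta$ on the correctly modeled $\calA_i$ and $\calB_j$. By uniqueness, it suffices to exhibit population roots with this property. The first step has them by construction, which settles $\calB_1$. In the second step, the true residuals $X-\delta^XZ-\mu_0^X$ and $\eps$ have mean zero given $(Z,V,R=1)$, which settles $\calA_1$ and $\calA_2$.

For $\calB_2$ or $\calB_3$, give its parameters their true values and choose the remaining one of $\theta_9,\theta_{10}$ by (R3). One population equation in \eqref{eq:step3b} holds by this choice, and the other by the definition of $\phi_0$ or $\rho$. Since $\bar\beta_0=\beta_0$, Lemma~\ref{lem:bias} and \eqref{eq:zero} give $E(\bar G\mid V)=E(B\mid V)=0$. So the population equation \eqref{eq:step3a} holds too.

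Now let $H^*$ and $\nabla H^*$ denote $\bar H$ and its gradient at $\Theta^*$. By Lemma~\ref{lem:bias} and \eqref{eq:zero}, $H^*-(1-R)\tau^\eq$ has mean zero. A Taylor expansion, justified by (R1), gives
\[
\hat q(\hat\tau^\eq_\mr-\tau^\eq)=\Pn\{H^*-(1-R)\tau^\eq\}+E(\nabla H^*)^{\top}(\hat\Theta-\Theta^*)+o_\PP(n^{-1/2}).
\]
Consistency and asymptotic normality follow from \eqref{eq:Z} and the central limit theorem.

If all models are correct, the argument above applies to every $\calA_i$ and $\calB_j$, so $\Delta(\Theta^*)=\Delta$ and $H^*=H$. Each term of $B$ then has two factors that vanish at $\Theta^*$, so $B/\bar\sigma_0^2$ has zero gradient there. Differentiating Lemma~\ref{lem:bias}, in which $E(B\mid V)$ is a finite sum over $(R,RZ,X)$, gives $E(\nabla H^*)=0$. The influence function of $\hat\tau^\eq_\mr$ is therefore the EIF of Theorem~\ref{thm:eif}. \qed

\subsection*{S5\quad Proof of Theorem~\ref{thm:cf}}

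Fix $k$, take $\bar\Delta=\hat\Delta_{-k}$, and let $h=\bar H-H$. By (ii), $|h|\le C(1+|Y|)\,|\bar\Delta(V)-\Delta(V)|$ for a constant $C$. Condition (i), Fubini's theorem, and dominated convergence give $\|h\|=o_\PP(1)$. Also by (ii), each error factor in \eqref{eq:B} is at most a constant times the sum of the absolute errors of the nuisance functions it involves. Lemma~\ref{lem:bias}, the Cauchy--Schwarz inequality, and (iii) give $\int h\,d\PP=o_\PP(n^{-1/2})$.

Condition on all the $R_i$, the split, and the training data. The observations in fold $k$ are then independent with laws $\PP(\cdot\mid R=R_i)$. The share $p_r$ of source $r$ in the fold is $f(R=r)+O_\PP(n^{-1/2})$, so Chebyshev's inequality gives
\[
\PP_{n_k}h=\sum_{r=0}^1p_r\int h\,d\PP(\cdot\mid R=r)+O_\PP(n^{-1/2}\|h\|)=\int h\,d\PP+o_\PP(n^{-1/2})=o_\PP(n^{-1/2}).
\]
The folds have size $n/K+O(1)$, and $\hat q_{-k}=\hat q+O(1/n)$. Consequently
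\[
\hat\tau^\eq_\cf-\tau^\eq=\Pn\{H-(1-R)\tau^\eq\}/\hat q+o_\PP(n^{-1/2}),
\]
and the claim follows from the central limit theorem and Theorem~\ref{thm:eif}. \qed

\end{document}
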